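\documentclass[envcountsame,envcountsect]{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\simd}{\sim_{\mathrm{d}}}
\newcommand{\sims}{\sim_{\mathrm{s}}}
\newcommand{\simev}{\sim_{\mathrm{e}}}

\title{A Direct Proof that Event Bisimilarity Implies Subdistribution
Bisimilarity for Labelled Markov Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
In this paper we give a short proof of the theorem of Yang, Jansen and Zhang
that subdistribution bisimilarity for labelled Markov processes is strictly
weaker than state and event bisimilarity. Their argument for event bisimilarity
translates between two modal logics, and one of its steps is false. We replace
it with a single computation, valid on every measurable space: agreement of
measures on an event bisimulation is preserved by transitions. We also give
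short proofs of their logical and metric characterisations and of their bound
for synchronous composition.
\end{abstract}

\section{Introduction}

\subsection{Labelled Markov Processes}

A labelled Markov process (LMP) \cite{BDEP97,DEP02} responds to an action by
either stopping or jumping to a random state. Its states may form an arbitrary
measurable space. We can observe such a process by following its current state,
or by following the law of that state, which evolves deterministically and loses
mass when the process stops. The next example shows how the two views differ.
It supplies all the counterexamples in this paper.

\begin{example}\label{ex:four}
Take four states $s,t,u,v$, with all subsets measurable, and one action $a$ with
the transitions
\begin{align*}
\tau_a(s,\cdot)&=\delta_u, &
\tau_a(t,\cdot)&=\tfrac12\delta_t+\tfrac12\delta_v,\\
\tau_a(u,\cdot)&=\tfrac12\delta_u, &
\tau_a(v,\cdot)&=0.
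\end{align*}
From both $s$ and $t$, the process survives $n\ge1$ steps with probability
$2^{1-n}$. However, only $t$ can reach a state in which stopping is certain.
\end{example}

\subsection{Related Work and Motivation}

State bisimulation goes back to \cite{LS91} for discrete systems and to
\cite{BDEP97,DEP02} for LMPs. In \cite{DDLP06}, event bisimulation was introduced
and shown to follow from state bisimulation. The two bisimilarities differ on
general measurable spaces \cite{T11}; see \cite{MT24} for a classification.

Bisimulations between distributions were studied in \cite{DHR08,FZ14} for finite
systems, together with their connection to trace equivalence, and in \cite{HKK14}
also for uncountable ones. Yang, Jansen and Zhang \cite{YJZ17} defined
subdistribution bisimilarity for LMPs. The first result announced in their paper,
which we take as its main theorem, says that this relation is strictly weaker
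than state and event bisimilarity when single points are measurable
\cite[Thms.~2.9 and~3.12]{YJZ17}. (We use the numbering of the arXiv version.)

They treat the two cases separately. For state bisimilarity they lift the relation
to measures and approximate the transition functions by simple functions. For event
bisimilarity they combine the logical characterisation of \cite{DDLP06}, a second
logical characterisation of their own, a normal form, and a translation between
the two logics. This translation does not preserve satisfaction
(Sect.~\ref{sec:comparison}), so the second argument has a gap.

Another route leads through traces. Bisimilarity can be characterised by tests
\cite{BMOW05}, of which words are a special case; \cite{BCDG22} discusses this for
event bisimilarity. That bisimilar states have the same traces is also a general
coalgebraic principle \cite{SBBR13}; see \cite{KK13} for trace semantics on
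measurable spaces and \cite{BA17} for an approximate version. Written out for our
purpose, this route needs an induction on words, an identification of the success
probability of a word with the mass of the evolved measure, and a passage from
equal traces back to a bisimulation.

Our proof of the implication uses no logic, no traces and no induction. Its
ingredients are known. The relation we use is the lifting from the proof of
\cite[Thm.~2.9]{YJZ17}, with an arbitrary event bisimulation in place of the
closed sets of a state bisimulation. The idea that passing to an event
bisimulation respects transitions comes from \cite{DDLP06}. The simplification
lies in putting these together and treating the event case first, after which
the state case needs no further integration.

The paper makes the following contributions:
\begin{itemize}
\item We prove the comparison theorem directly from the definitions, for arbitrary
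measurable state spaces (Sect.~\ref{sec:bisim}). Nothing from the later sections
is used in this proof.
\item We reprove the logical characterisation of \cite{YJZ17} with explicit
formulae, and refute the translation step mentioned above (Sect.~\ref{sec:logic}).
\item We derive the remaining theorems of \cite{YJZ17}, namely the metric
characterisation and the composition bound, the latter without a case distinction
(Sect.~\ref{sec:metrics}).
\end{itemize}

\section{Subdistribution Bisimulation}\label{sec:bisim}

For a measurable space $(S,\Sigma)$, let $subDist(S)$ be the set of measures of
total mass at most $1$. The Dirac measure is given by $\delta_s(A)=1$ if $s\in A$
and $\delta_s(A)=0$ otherwise, so $\{s\}$ need not be measurable. The only fact
about integration needed in this section is the layer-cake formula
\begin{equation}\label{eq:layer}
\int f\,\dif\mu=\int_0^1\mu(\{x:f(x)>r\})\,\dif r
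\end{equation}
for measurable $f:S\to[0,1]$ and $\mu\in subDist(S)$. Its standard proof is
recalled in Appendix~\ref{app:measure}.

\subsection{Bisimulations for Labelled Markov Processes}

We begin with the model and the three bisimulations, all as in \cite{YJZ17}.

\begin{definition}
An LMP $(S,\Sigma,(\tau_a)_{a\in\mathcal A},\pi)$ consists of a measurable space,
an initial probability measure $\pi$, and a map $\tau_a:S\times\Sigma\to[0,1]$ for
each action $a$ in a countable set $\mathcal A$, such that every $\tau_a(x,\cdot)$
belongs to $subDist(S)$ and every $\tau_a(\cdot,A)$ is measurable. The
$a$-successor of $\mu\in subDist(S)$ is the subdistribution $\mu\tau_a$ given by
\[
(\mu\tau_a)(A)=\int\tau_a(x,A)\,\mu(\dif x).
\]
\end{definition}

In \cite{YJZ17} this step is written $\mu\xrightarrow{a}\mu\tau_a$.

\begin{definition}
Fix an LMP.
\begin{itemize}
\item A \emph{subdistribution bisimulation} is a symmetric relation $R$ on
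$subDist(S)$ such that $\mu\mathrel{R}\nu$ implies $\mu(S)=\nu(S)$ and
$\mu\tau_a\mathrel{R}\nu\tau_a$ for all $a$. We write $\mu\simd\nu$ if some such
relation contains $(\mu,\nu)$.
\item A \emph{state bisimulation} is an equivalence relation $R$ on $S$ such that
$s\mathrel{R}t$ implies $\tau_a(s,A)=\tau_a(t,A)$ for all $a$ and all
$A\in\Sigma(R)$. Here $\Sigma(R)$ is the $\sigma$-algebra of those sets in $\Sigma$
that are unions of $R$-classes. We write $s\sims t$ if some such relation contains
$(s,t)$.
\item An \emph{event bisimulation} is a sub-$\sigma$-algebra
$\Lambda\subseteq\Sigma$ on which the process restricts to an LMP, that is,
$\tau_a(\cdot,A)$ is $\Lambda$-measurable for all $a$ and all $A\in\Lambda$. We
write $s\simev t$ if, for some such $\Lambda$, every set in $\Lambda$ contains both
or neither of $s$ and $t$.
\end{itemize}
\end{definition}

\subsection{Relations of Bisimulations}

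The condition on $s$ and $t$ in the last item says precisely that $\delta_s$ and
$\delta_t$ agree on $\Lambda$. This tells us which relation on measures to try.

\begin{theorem}\label{thm:main}
(1) In every LMP, subdistributions that agree on an event bisimulation are
bisimilar. In particular, $s\simev t$ implies $\delta_s\simd\delta_t$.

(2) In every LMP, $s\sims t$ implies $s\simev t$, and hence
$\delta_s\simd\delta_t$.

(3) In Example~\ref{ex:four} we have $\delta_s\simd\delta_t$, but neither
$s\simev t$ nor $s\sims t$.
\end{theorem}

\begin{proof}
(1) Let $\Lambda$ be an event bisimulation, and let $\mu$ and $\nu$ agree on
$\Lambda$. Then $\mu(S)=\nu(S)$. For $a\in\mathcal A$ and $A\in\Lambda$, the sets
$B_r=\{x:\tau_a(x,A)>r\}$ belong to $\Lambda$, so \eqref{eq:layer} gives
\[
(\mu\tau_a)(A)=\int_0^1\mu(B_r)\,\dif r=\int_0^1\nu(B_r)\,\dif r=(\nu\tau_a)(A).
\]
Thus the symmetric relation ``agree on $\Lambda$'' is a subdistribution
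bisimulation.

(2) We include the argument for this known fact \cite{DDLP06}. Let $R$ be a state
bisimulation with $s\mathrel{R}t$. For $A\in\Sigma(R)$, the function
$\tau_a(\cdot,A)$ is $\Sigma$-measurable and constant on $R$-classes, so its
preimages of Borel sets lie in $\Sigma(R)$. Hence $\Sigma(R)$ is an event
bisimulation, and none of its sets separates $s$ from $t$.

(3) Consider the pair $(\delta_s,\delta_t)$ and the pairs
$P_p=\bigl(p\,\delta_u,\frac p2(\delta_t+\delta_v)\bigr)$ for $p\in[0,1]$. The two
members of each pair have the same mass. The action $a$ takes
$(\delta_s,\delta_t)$ to $P_1$, and $P_p$ to $P_{p/2}$. So these pairs and their
reverses form a subdistribution bisimulation.

On the other hand, every event bisimulation contains $S$, hence
$\{x:\tau_a(x,S)=0\}=\{v\}$, hence $\{x:\tau_a(x,\{v\})>0\}=\{t\}$. Therefore
$s\simev t$ fails, and by (2) so does $s\sims t$. \qed
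\end{proof}

\paragraph{Remark.}
Theorem~\ref{thm:main} contains Thms.~2.9 and~3.12 of \cite{YJZ17}. Taking
$\Lambda=\Sigma(R)$ in (1) also gives the version for arbitrary subdistributions
that is stated after their Thm.~2.9. The proof uses neither measurability of single
points nor countability of $\mathcal A$.

\section{Logical Characterisation}\label{sec:logic}

We now turn to the logic of \cite{YJZ17}, and then explain where the logical
argument for Thm.~\ref{thm:main}(1) breaks down.

\subsection{Logical Characterisation for Subdistribution Bisimulation}

For a word $w=a_1\cdots a_n$ put $\mu\tau_w=\mu\tau_{a_1}\cdots\tau_{a_n}$, with
$\mu\tau_\varepsilon=\mu$ for the empty word, and let $\mu[w]=(\mu\tau_w)(S)$. The
following lemma is the usual fact that bisimilarity and trace equivalence coincide
in a deterministic system; compare \cite{DHR08,FZ14} and \cite[Sect.~4.2]{YJZ17}.

\begin{lemma}\label{lem:trace}
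In every LMP, $\mu\simd\nu$ if and only if $\mu[w]=\nu[w]$ for all
$w\in\mathcal A^*$.
\end{lemma}

\begin{proof}
A bisimulation that relates $\mu$ to $\nu$ relates $\mu\tau_w$ to $\nu\tau_w$, by
induction on $w$, so these have equal mass. Conversely, the relation
``$\mu[w]=\nu[w]$ for all $w$'' is a bisimulation, because
$\mu(S)=\mu[\varepsilon]$ and $(\mu\tau_a)[w]=\mu[aw]$. \qed
\end{proof}

\begin{definition}[\cite{YJZ17}]
The formulae of $\mathcal L_0$ are generated by
\[
\varphi::=\mathbb T\mid\varphi\wedge\varphi\mid\langle a\rangle_q\varphi
\mid\langle\varepsilon\rangle_q
\qquad(a\in\mathcal A,\ q\in\mathbb Q\cap[0,1]),
\]
with no $\langle\varepsilon\rangle_q$ allowed below an action modality. Truth and
conjunction have their usual meaning, and
\begin{itemize}
\item $\mu\models\langle a\rangle_q\varphi$ iff $\mu[a]\ge q$ and
$\mu\tau_a\models\varphi$;
\item $\mu\models\langle\varepsilon\rangle_q$ iff $\mu(S)\ge q$.
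\end{itemize}
\end{definition}

Every inequality $\mu[w]\ge q$ with $q\in\mathbb Q\cap[0,1]$ is expressed by a
formula. This yields \cite[Thm.~3.2]{YJZ17}, as we check in
Appendix~\ref{app:logic}.

\begin{theorem}\label{thm:logic}
Two subdistributions of an LMP are bisimilar exactly when no formula of
$\mathcal L_0$ distinguishes them.
\end{theorem}

\subsection{Comparison of Logical Characterisations}\label{sec:comparison}

The state logic $\mathcal L$ is built from $\mathbb T$, conjunction and modalities
$\langle a\rangle^{\mathrm{st}}_q$ with rational $q$. A state $x$ satisfies
$\langle a\rangle^{\mathrm{st}}_q\phi$ if $\tau_a(x,A)\ge q$ for some measurable set
$A$ of states that satisfy $\phi$. The proof of \cite[Thm.~3.12]{YJZ17} rests on
Prop.~3.10 of that paper, which asserts that
\[
x\models\langle a_1\rangle^{\mathrm{st}}_{q_1}\cdots
\langle a_n\rangle^{\mathrm{st}}_{q_n}\mathbb T
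\quad\text{iff}\quad
\delta_x\models\langle a_1\rangle_{q_1}\cdots\langle a_n\rangle_{q_n}\mathbb T.
\]
Both directions fail for $n=2$.

\begin{example}
Return to Example~\ref{ex:four}. The state $u$ satisfies
$\langle a\rangle^{\mathrm{st}}_{1/2}\langle a\rangle^{\mathrm{st}}_{1/2}\mathbb T$,
with witness $\{u\}$ at both steps. But $\delta_u[aa]=1/4$, so
$\delta_u\not\models\langle a\rangle_{1/2}\langle a\rangle_{1/2}\mathbb T$.

Conversely, $\delta_t[a]=1$ and $\delta_t[aa]=1/2$, so
$\delta_t\models\langle a\rangle_1\langle a\rangle_{1/2}\mathbb T$. But every set
$A$ with $\tau_a(t,A)=1$ contains $v$, which does not satisfy
$\langle a\rangle^{\mathrm{st}}_{1/2}\mathbb T$. Hence
$t\not\models\langle a\rangle^{\mathrm{st}}_1
\langle a\rangle^{\mathrm{st}}_{1/2}\mathbb T$.
\end{example}

The consequence drawn in \cite[Prop.~3.11]{YJZ17} is nevertheless true. By
\cite{DDLP06}, states of an LMP that satisfy the same formulae of $\mathcal L$ are
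event bisimilar. By Thms.~\ref{thm:main} and~\ref{thm:logic}, their Dirac measures
then satisfy the same formulae of $\mathcal L_0$.

\section{Metrics}\label{sec:metrics}

The remaining theorems of \cite{YJZ17} are statements about the numbers $\mu[w]$.

\subsection{Metrics and Approximating Bisimulation}

\begin{definition}[\cite{YJZ17}]
For a discounting factor $c\in(0,1]$, let
\[
d^c(\mu,\nu)=\sup_{w\in\mathcal A^*}c^{|w|}\,\bigl|\mu[w]-\nu[w]\bigr|,
\]
and write $\mu\sim^c_\epsilon\nu$ if $d^c(\mu,\nu)\le\epsilon$.
\end{definition}

The supremum vanishes exactly when all its terms do. So Lemma~\ref{lem:trace} is
already \cite[Thm.~4.2]{YJZ17}:

\begin{theorem}\label{thm:metric}
In every LMP and for each $c\in(0,1]$, we have $\mu\simd\nu$ if and only if
$d^c(\mu,\nu)=0$.
\end{theorem}

\subsection{Compositionality}

Two LMPs with the same actions are compared through their initial distributions in
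the disjoint union. Their synchronous composition
$\mathcal M_1\parallel\mathcal M_2$ lives on the product measurable space. It has
initial distribution $\pi_1\times\pi_2$ and transitions
$\tau_a((x_1,x_2),\cdot)=\tau^1_a(x_1,\cdot)\times\tau^2_a(x_2,\cdot)$. The
following bound from \cite[Sect.~4.4]{YJZ17} is proved in
Appendix~\ref{app:composition}.

\begin{theorem}\label{thm:composition}
Let $c\in(0,1]$ and $\epsilon_1,\epsilon_2\in[0,1]$. If LMPs over a common action
set satisfy $\mathcal M_i\sim^c_{\epsilon_i}\mathcal M_i'$ for $i=1,2$, then
\[
\mathcal M_1\parallel\mathcal M_2\;
\sim^c_{\epsilon_1+\epsilon_2-\epsilon_1\epsilon_2}\;
\mathcal M_1'\parallel\mathcal M_2'.
\]
\end{theorem}

By Thm.~\ref{thm:metric}, the case $\epsilon_1=\epsilon_2=0$ says that $\simd$ is a
congruence for this composition.

\section{Conclusion}

Agreement on an event bisimulation is a subdistribution bisimulation. This
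observation proves the comparison theorem of \cite{YJZ17} for state and event
bisimilarity together, makes it independent of both logical characterisations, and
closes the gap in the original argument. We have used that each action has a single
transition function. For non-deterministic models such as those of \cite{HKK14},
successors would have to be matched by measurable choices, which we have not
addressed.

\appendix

\section{Basics in Measure Theory}\label{app:measure}

We use two textbook facts \cite[Sect.~2.5]{F99}. The product of two finite measures
is the only measure on the product $\sigma$-algebra that gives each measurable
rectangle the product of the measures of its sides. A non-negative measurable
function on the product can be integrated one variable at a time, in either order
(Tonelli's theorem).

To obtain \eqref{eq:layer}, consider the measurable set
\[
\{(x,r):0\le r<f(x)\}=\bigcup_{q\in\mathbb Q\cap[0,1]}\{x:f(x)>q\}\times[0,q).
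\]
Integrate its indicator against the product of $\mu$ and Lebesgue measure on
$[0,1]$. The two orders of integration give the two sides of \eqref{eq:layer}.

\section{Proof of Theorem~\ref{thm:logic}}\label{app:logic}

\begin{proof}
Bisimilar subdistributions have equal masses and bisimilar successors, so by
structural induction they satisfy the same formulae. For the converse, put
\[
\varphi_{\varepsilon,q}=\langle\varepsilon\rangle_q,\qquad
\varphi_{a_1\cdots a_n,q}=\langle a_1\rangle_0\cdots\langle a_{n-1}\rangle_0
\langle a_n\rangle_q\mathbb T\quad(n\ge1).
\]
These formulae belong to $\mathcal L_0$, and $\mu\models\varphi_{w,q}$ iff
$\mu[w]\ge q$. Hence
$\mu[w]=\sup\{q\in\mathbb Q\cap[0,1]:\mu\models\varphi_{w,q}\}$ is determined by the
formulae that $\mu$ satisfies, and Lemma~\ref{lem:trace} applies. \qed
\end{proof}

\section{Proof of Theorem~\ref{thm:composition}}\label{app:composition}

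\begin{proof}
By Tonelli's theorem, $(\mu_1\times\mu_2)\tau_a$ and
$(\mu_1\tau^1_a)\times(\mu_2\tau^2_a)$ agree on measurable rectangles, so they are
equal. Iterating gives $(\pi_1\times\pi_2)[w]=\pi_1[w]\,\pi_2[w]$, and likewise for
the primed processes.

Fix $w$ and put $\gamma=c^{|w|}\le1$. Let $M_i$ and $m_i$ be the larger and the
smaller of $\pi_i[w]$ and $\pi_i'[w]$, and let $d_i=M_i-m_i$. Then
$\gamma d_i\le\epsilon_i$, $M_1\le1$, and $m_2\le1-d_2\le1-\gamma d_2$. Both
$\pi_1[w]\pi_2[w]$ and $\pi_1'[w]\pi_2'[w]$ lie in $[m_1m_2,M_1M_2]$, an interval of
length $M_1d_2+d_1m_2$. Therefore
\begin{align*}
\gamma\,\bigl|\pi_1[w]\pi_2[w]-\pi_1'[w]\pi_2'[w]\bigr|
&\le\gamma d_2+\gamma d_1(1-\gamma d_2)\\
&=1-(1-\gamma d_1)(1-\gamma d_2)\\
&\le1-(1-\epsilon_1)(1-\epsilon_2)
=\epsilon_1+\epsilon_2-\epsilon_1\epsilon_2.
\end{align*}
Taking the supremum over $w$ completes the proof. \qed
\end{proof}

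\end{document}
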